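# Learning distributions over large graphs with Graphical Weighted Models of fixed rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A *Graphical Weighted Model (GWM)* with nonnegative values defines a distribution over the labeled graphs with $n$ vertices. These graphs can have linearly many independent cycles, and deciding whether a graph has positive probability can be NP-complete. We show that, when the rank and the maximal arity are fixed, every such distribution given by nonnegative parameters can be learned in total variation. Time and sample size are polynomial in $n$, the alphabet size and the inverse accuracy. No simplicity, identifiability or conditioning assumption is needed. For complex parameters over a fixed alphabet, we prove a polynomial bound for all $n$ above a threshold that depends on the model. Graphs may have loops, multiple edges and several components.

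## 1 Introduction

Bailly [2] introduced GWMs to carry spectral learning from sequences and trees [11, 16] to density estimation over graphs. His algorithm cuts a graph at a single edge, and assumes that the model is *simple*: the resulting Hankel matrix has full rank. It also assumes that the weights of all graphs, of all sizes, sum to one. Both assumptions can fail for graphs with many cycles (Example 1; see [19] for the failure of summability in DAG automata).

We normalize at a fixed number $n$ of vertices instead. This makes no restriction on cycles, and covers hidden Markov fields on random graphs and block models of bounded degree. The likelihood is then intractable in general, so one cannot simply search for the most likely parameters.

We prove that these distributions are learnable. For *latent* models, whose parameters are nonnegative, $(n|\mathcal F|/\varepsilon)^C\log(1/\delta)$ samples and polynomial time suffice (Theorem 1). Here $\mathcal F$ is the alphabet, $\varepsilon$ the total variation error and $\delta$ the failure probability. The exponent depends only on the rank and the maximal arity, and the bound holds uniformly over all parameter values. For complex GWMs with nonnegative values we obtain a similar bound, with a fixed alphabet and $n$ above a model-dependent threshold (Theorem 2).

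The algorithms use the rare samples in which a few vertices are disconnected from the rest. We show that these samples occur with inverse polynomial probability, and that they determine the whole distribution with polynomial conditioning.

The closest works are [3], which develops the theory of the model, [1], which trains GWMs on pictures by gradient descent without guarantees, and [13], which learns rigid partition functions from queries. Small subgraph counts are used to estimate block models in [5, 14], under nondegeneracy or signal strength conditions. Combining algebraic finiteness with semialgebraic estimates is an idea of Belkin and Sinha [4], who treat one fixed family with compact parameter set. Here the family changes with $n$ and its parameter set is not compact.

Section 2 gives the definitions and tools, and Section 3 studies latent models. Section 4 presents the algorithm and Section 5 proves its consistency. Section 6 treats complex parameters, with two proofs deferred to the appendix. Section 7 concludes.

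## 2 Preliminaries

### 2.1 Graphs and models

Let $\mathcal F=\mathcal F_1\cup\dots\cup\mathcal F_k$ be a finite alphabet. A symbol of $\mathcal F_j$ has $j$ numbered *ports*. A *graph* on $[n]=\{1,\dots,n\}$ consists of a symbol $x_v$ for each vertex $v$ and a perfect matching of all the ports. Let $\Omega_n$ be the set of these graphs. We assume $n\ge2$.

**Definition 1.** A *GWM* $A$ of rank $d$ has a tensor $A_x\in(\mathbb C^d)^{\otimes j}$ for each $x\in\mathcal F_j$. Its value on a graph $g$ is
$$r_A(g)=\sum_{\sigma:\,\text{edges}\to[d]}\ \prod_v A_{x_v}(\sigma_v),$$
where $\sigma_v$ lists the states at the ports of $v$. Put $Z_n=\sum_{g\in\Omega_n}r_A(g)$ and $Z_0=1$. If $r_A\ge0$ on all graphs and $Z_n>0$, the *distribution of size $n$* is $p_n=r_A/Z_n$ on $\Omega_n$.

Let $E_m$ be the event that no edge joins $[m]$ to the other vertices. The value $r_A$ is multiplicative over disjoint unions. Hence
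$$p_n(E_m)=Z_mZ_{n-m}/Z_n,\tag{1}$$
and, given $E_m$, the subgraph on $[m]$ has law $p_m$.

**Example 1.** Take one symbol of arity 3 and $d=3$. Let $A(a,b,c)$ be $1$ if $a,b,c$ are distinct, and $0$ otherwise. Then $r_A$ counts proper 3-edge-colorings, so deciding whether $p_n(g)>0$ is NP-complete [10]. Every graph has more than $n/2$ independent cycles. For even $n$ we have $Z_n=6^n((n-1)!!)^3$, so no rescaling of $A$ makes the weights summable over all sizes. Graphs with a cut edge have value zero, so the model is not simple.

### 2.2 Tools

The values $r_A(g)$ are invariant under the action of the orthogonal group $O_d(\mathbb C)$ on models.

**Fact 1** (first fundamental theorem and Hilbert's finiteness theorem; see [20]). *The polynomials $A\mapsto r_A(g)$, $g\in\Omega_n$, span the invariants of degree $n$. There is $b=b(\mathcal F,d)$ such that the graphs with at most $b$ vertices generate the algebra of invariants.*

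**Fact 2** ([6, §2.6]). *Let $f,h$ be continuous semialgebraic functions on a compact semialgebraic set, with $h=0$ wherever $f=0$. Then $|h|\le C|f|^{1/C}$ for some $C$ (Łojasiewicz inequality). Also, a semialgebraic function of $R$ that tends to $0$ as $R\to\infty$ is $O(R^{-1/C})$ for some $C$.*

Given $b$, put $q=b\cdot b!$. For $n\ge2q$, write
$$n=s+tq,\qquad q\le s<2q.$$

**Lemma 1.** *A list of integers from $[b]$ with sum $n\ge 2q$ can be partitioned into one list of sum $s$ and $t$ lists of sum $q$.*

*Proof.* Group equal entries into blocks of sum $b!$. The leftover entries sum to less than $q$, so there are at least $b$ blocks. Remove $b$ blocks, and repeat while the sum is at least $2q$. □

By Fact 1 and Lemma 1, each $g\in\Omega_n$ has a polynomial $Q_g$ such that, for every rank-$d$ model,
$$r_A(g)=Q_g\big(r_A|_{\Omega_q},\,r_A|_{\Omega_s}\big).\tag{2}$$
It is homogeneous of degree $t$ in its first argument and linear in its second.

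Finally, if $p$ is a probability vector and $R$ is a complex vector, the triangle inequality gives
$$\|R-p\|_1\le\xi\le\tfrac12\quad\Longrightarrow\quad\Big\|R\big/\textstyle\sum_gR(g)-p\Big\|_1\le4\xi.\tag{3}$$

## 3 Latent Graphical Weighted Model

In Sections 3 to 5, $C$ denotes constants that depend only on $d$ and $k$. Its value may change from line to line.

**Definition 2.** A *latent model* of rank $d$ consists of nonnegative tensors $A_x$ and a symmetric nonnegative $d\times d$ matrix $W$. Its value is
$$r(g)=\sum_{\sigma:\,\text{ports}\to[d]}\ \prod_vA_{x_v}(\sigma_v)\prod_{\text{edges }\{y,z\}}W(\sigma(y),\sigma(z)).$$

Write $W=U^TU$ over $\mathbb C$ and apply $U$ at each port. This shows that a latent model is a GWM of rank $d$.

**Example 2.** The choice $W=I$ gives all GWMs with nonnegative entries. Diagonal tensors with arbitrary $W$ give block models with hidden classes and observed vertex attributes. Doubling the states, and letting $W$ pair outgoing states with incoming ones, gives directed models in which directed cycles are allowed.

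### 3.1 Notations

A *rule* is a tuple $\rho\in[d]^j$ with $\mathcal F_j\neq\emptyset$. Write $A_x(\rho)=w_\rho e_\rho(x)$, where $w_\rho\ge0$ and $e_\rho$ is a probability vector on $\mathcal F_j$. We call $e_\rho$ an *emission law*, and put $\theta=(w,W)$.

A *hidden graph* is a graph labeled by rules. Its *type* $\lambda=(\nu,\mu)$ records the number $\nu_\rho$ of vertices with rule $\rho$, and the number $\mu_{ac}$ of edges whose ends have the unordered pair of states $a,c$. Its weight is the monomial $\theta^\lambda$.

Let $N_a$ be the number of ports in state $a$, a linear function of $\nu$. The types are the nonnegative integer solutions of
$$N_a=2\mu_{aa}+\sum_{c\ne a}\mu_{ac}\qquad(a\in[d]).$$
Let $\Lambda_m$ be the set of types with $m$ vertices. The number of hidden graphs on $[m]$ of type $\lambda$ is
$$\kappa(\lambda)=\frac{m!}{\prod_\rho\nu_\rho!}\cdot\frac{\prod_aN_a!}{\prod_{a\le c}\mu_{ac}!\ \prod_a2^{\mu_{aa}}}.$$
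For types with at most $n$ vertices, all arguments of the factorials are at most $kn$. Therefore
$$|\Lambda_n|\le n^C,\qquad \kappa(\lambda)\le n^{C\|\lambda-\lambda'\|_1}\,\kappa(\lambda').\tag{4}$$

The semigroup of types is finitely generated, by Gordan's lemma. Let $\mathcal F^\circ$ be an alphabet with $2d^j$ symbols of each arity $j$ that occurs in $\mathcal F$. Choose $b=b(d,k)$ so that it bounds the number of vertices of the generating types, and so that Fact 1 holds for $\mathcal F^\circ$. This fixes $q,s,t$. By Lemma 1, for $n\ge2q$ every $\lambda\in\Lambda_n$ decomposes as
$$\lambda=\lambda_0+\lambda_1+\dots+\lambda_t,\qquad\lambda_0\in\Lambda_s,\quad\lambda_1,\dots,\lambda_t\in\Lambda_q.\tag{5}$$

The algorithm looks at the sizes in $\mathcal M$, where $\mathcal M=\{q,s\}$ if $n\ge2q$ and $\mathcal M=\{n\}$ otherwise.

For a function $\omega$ on $\Lambda_m$ and arbitrary real vectors $e_\rho$, define
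$$\Psi(\omega,e)(g)=\sum_h\omega(\text{type of }h)\prod_ve_{\rho_v}(x_v),\qquad g\in\Omega_m.$$
The sum is over the hidden graphs $h$, with rules $\rho_v$, that have the same arities and matching as $g$. Taking $\omega(\lambda)=\theta^\lambda$ gives $r$. In particular $Z_m=\sum_{\Lambda_m}\kappa(\lambda)\theta^\lambda$ depends only on $\theta$.

### 3.2 Model properties

**Lemma 2.** *If $Z_n>0$, then $p_n(E_m)\ge n^{-C}$ for $m\in\mathcal M$.*

*Proof.* The case $n<2q$ is trivial. Otherwise, use (5) to write each $\lambda\in\Lambda_n$ as $\lambda'+\lambda''$ with $\lambda'\in\Lambda_m$. By (4), $\kappa(\lambda)\le n^C\kappa(\lambda')\kappa(\lambda'')$. Summing with the weights $\theta^\lambda$ gives $Z_n\le n^CZ_mZ_{n-m}$. Now apply (1). □

The *profile* of $\theta$ is $\alpha=(\alpha_m)_{m\in\mathcal M}$, where $\alpha_m(\lambda)=\theta^\lambda/Z_m$ on $\Lambda_m$. Thus $p_m=\Psi(\alpha_m,e)$. Let $\mathcal T$ be the closure of the set of profiles of strictly positive $\theta$. It is compact and semialgebraic, and contains the profile of every model with $Z_n>0$. Only finitely many sets $\mathcal T$ arise for given $d,k$.

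Let $n\ge2q$. For $\alpha\in\mathcal T$, use (5) to define
$$\omega_\alpha(\lambda)=\alpha_s(\lambda_0)\prod_{i=1}^t\alpha_q(\lambda_i),\qquad Y_\alpha=\sum_{\lambda\in\Lambda_n}\kappa(\lambda)\omega_\alpha(\lambda).$$
For the profile of $\theta$, this gives $\omega_\alpha(\lambda)=\theta^\lambda/(Z_sZ_q^t)$, so that $p_n=\Psi(\omega_\alpha,e)/Y_\alpha$. By continuity, $\omega_\alpha$ is independent of the decomposition on all of $\mathcal T$.

**Lemma 3.** *Let $n\ge2q$, and let $\alpha,\tilde\alpha\in\mathcal T$ satisfy $\|\alpha-\tilde\alpha\|_\infty\le\eta\le n^{-C}$. Let $e_\rho$ be probability vectors and $\tilde e_\rho$ real vectors with $\|e_\rho-\tilde e_\rho\|_1\le\eta$. Then*
$$\|\Psi(\omega_{\tilde\alpha},\tilde e)-\Psi(\omega_\alpha,e)\|_1\le n^C\eta\,Y_\alpha .$$

*Proof.* Since $\sum\kappa(\lambda)\alpha_m(\lambda)=1$, there is $\lambda_m^*\in\Lambda_m$ with $\alpha_m(\lambda_m^*)\ge1/C$, for $m=q,s$.

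Fix $\lambda$ and a decomposition (5). For $J\subseteq\{0,\dots,t\}$, let $\lambda^J\in\Lambda_n$ be obtained by replacing each $\lambda_i$, $i\in J$, with the starred type of the same size. Expanding the product that defines $\omega_{\tilde\alpha}$ gives
$$|\omega_{\tilde\alpha}(\lambda)-\omega_\alpha(\lambda)|\le\sum_{J\ne\emptyset}(C\eta)^{|J|}\omega_\alpha(\lambda^J).$$
By (4),
$$\kappa(\lambda)\omega_\alpha(\lambda^J)\le n^{C|J|}\kappa(\lambda^J)\omega_\alpha(\lambda^J)\le n^{C|J|}Y_\alpha.$$
There are at most $n^C$ types, and at most $n^j$ sets $J$ of size $j$. Hence
$$D:=\sum_\lambda\kappa(\lambda)|\omega_{\tilde\alpha}(\lambda)-\omega_\alpha(\lambda)|\le n^C\eta\, Y_\alpha .$$
The $\ell_1$ norm is multiplicative on tensor products. So the norm in the statement is at most $(1+\eta)^nD+((1+\eta)^n-1)Y_\alpha$. □

## 4 Spectral Algorithm

**Definition 3.** A *$j$-context* is a graph on $[m]$, $m\in\mathcal M$, in which the label of one vertex of arity $j$ is left blank. The *Hankel matrix* $X_j$ has a row for each $x\in\mathcal F_j$ and a column for each $j$-context $c$. Its entries are $p_m(c[x])$, where $c[x]$ is $c$ with the blank filled by $x$.

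Each column is a combination of the emission laws $e_\rho$, $\rho\in[d]^j$. So $X_j$ has rank at most $d^j$.

Let $L$ be an integer and let $u_{j,i}$ be unit vectors in $\mathbb R^{\mathcal F_j}$. Let $\bar u_{j,i}$ be their entrywise roundings to multiples of $1/L$. The *signature* of a family $e$ lists the numbers
$$\sum_xe_\rho(x),\qquad\langle e_\rho,e_{\rho'}\rangle,\qquad\langle e_\rho,\bar u_{j,i}\rangle,$$
for all rules $\rho,\rho'$ of the same arity $j$.

> **Data:** A sample from $p_n$, a rank $d$, an accuracy $\eta<1/2$, and $L=\lceil(|\mathcal F|/\eta)^C\rceil$.
>
> **Result:** A latent model of rank $d$.
>
> 1. For $m\in\mathcal M$, let $\hat p_m$ be the empirical law of the subgraph on $[m]$, among the samples in which $E_m$ holds.
> 2. Form the empirical matrices $\hat X_j$. Let $u_{j,i}$ be the top $\min(d^j,|\mathcal F_j|)$ left singular vectors of $\hat X_j$.
> 3. Among the families of emission laws with entries in $\frac1L\mathbb Z$, list one family for each signature that occurs.
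> 4. For each listed $e$, and each $\theta$ with coordinates in $\{1/L,2/L,\dots,L\}$, compute the laws $p'_m$, $m\in\mathcal M$, of the model $(\theta,e)$.
> 5. Return the model that minimizes $\sum_m\|p'_m-\hat p_m\|_2^2$.
>
> **Algorithm 1:** Spectral algorithm for latent models

**Theorem 1.** *For all $d,k$ there is a constant $C$ with the following property. Let $\mathcal F$ be an alphabet of maximal arity $k$, let $n\ge2$, and let $\varepsilon,\delta\in(0,\frac12)$. Let $p_n$ be given by any latent model of rank $d$ with $Z_n>0$.*

*From $N=\lceil(n|\mathcal F|/\varepsilon)^C\log(1/\delta)\rceil$ independent samples, Algorithm 1, with a suitable $\eta$, returns a latent model of rank $d$ such that*
$$\|p'_n-p_n\|_1\le\varepsilon$$
*with probability at least $1-\delta$. It uses at most $k$ singular value decompositions and $N^{O(1)}$ other operations.*

The returned distribution can be sampled in expected polynomial time. Draw one of the at most $n^C$ types with probability proportional to $\kappa(\lambda)\theta^\lambda$, then a uniform hidden graph of this type, then the labels.

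Some dependence of the exponent on $d$ is to be expected. The noisy parity distribution of [15] is a hidden Markov chain of length $n$. Tagging its states with their positions makes it a latent model of rank $O(n)$, supported on single paths. An algorithm polynomial in both $n$ and $d$ would therefore learn noisy parities.

## 5 Consistency

### 5.1 Estimate on small graphs

**Proposition 1.** *Suppose $\|\hat p_m-p_m\|_2\le\eta$ for $m\in\mathcal M$. Then the returned model satisfies $\|p'_m-p_m\|_2\le C\eta$ for $m\in\mathcal M$. Steps 3 to 5 take time $(|\mathcal F|/\eta)^C$.*

*Proof.* **Running time.** A signature has at most $C$ coordinates. Each is a sum, over the symbols, of terms in $L^{-2}\mathbb Z\cap[-1,1]$. Process the symbols one at a time, trying all values of $(e_\rho(x))_\rho$ and keeping one witness for each vector of partial sums. At the end, keep the witnesses with all total masses equal to 1. (Compare the moment covers of [7].) This takes time $(L|\mathcal F|)^C$. So do steps 4 and 5, because $|\Omega_m|\le C|\mathcal F|^{2q}$.

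It remains to exhibit one candidate within $C\eta$ of the $\hat p_m$.

**Projection.** Let $\Pi_j$ be the orthogonal projector onto the span of the $u_{j,i}$. The space $\mathbb R^{\Omega_m}$ is a direct sum, over the choices of arities and matching, of tensor products of spaces $\mathbb R^{\mathcal F_j}$. Let $P_v$ apply the appropriate $\Pi_j$ to the factor of vertex $v$. These are commuting orthogonal projectors. Since $X_j$ has rank at most $d^j$, the Eckart–Young theorem gives
$$\sum_{m,v}\|(I-P_v)\hat p_m\|_2^2=\sum_j\|(I-\Pi_j)\hat X_j\|_F^2\le\sum_j\|\hat X_j-X_j\|_F^2\le C\eta^2 .$$
Hence $\tilde p_m=P_1\cdots P_m\hat p_m$ is within $C\eta$ of both $\hat p_m$ and $p_m$.

**Choice of $\theta'$.** Consider the Hausdorff distance between $\mathcal T$ and the set of profiles of those $\theta$ with coordinates in $[1/R,R]$. It is a semialgebraic function of $R$, and tends to $0$ by compactness. By Fact 2 it is at most $\eta$ for some $R\le\eta^{-C}$.

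Multiplying the coordinates of $\theta$ by factors $1+O(\eta)$ moves its profile by $O(\eta)$. So the grid contains a point $\theta'$ whose profile $\alpha'$ is within $C\eta$ of the true profile. Put
$$\ell(f)=\sum_m\|\Psi(\alpha'_m,f)-\tilde p_m\|_2^2 .$$
The true emission laws $e$ then satisfy $\ell(e)\le C\eta^2$.

**Choice of $e'$.** Each $\tilde p_m$ is a combination of at most $C$ tensor products of the $u_{j,i}$, with coefficients bounded by 1. Therefore $\ell(f)$ is a polynomial of bounded degree, with bounded coefficients, in the numbers $\langle f_\rho,f_{\rho'}\rangle$ and $\langle f_\rho,u_{j,i}\rangle$.

Round $e$ to probability vectors with entries in $\frac1L\mathbb Z$, and let $e'$ be the listed family with the same signature as this rounding. The above inner products for $e$ and $e'$ differ by at most $C|\mathcal F|/L$. Thus
$$\ell(e')\le\ell(e)+C|\mathcal F|/L\le C\eta^2 .\qquad\square$$

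### 5.2 Convergence in total variation

**Proposition 2.** *Let $n\ge2q$. Any two latent models of rank $d$ with $Z_n,Z'_n>0$ satisfy*
$$\|p_n-p'_n\|_1\le(n|\mathcal F|)^C\Big(\sum_{m\in\mathcal M}\|p_m-p'_m\|_2\Big)^{1/C}.$$

The parameters of the two models need not be close. The proof moves each model slightly, until the two agree exactly on small graphs.

*Proof.* Let $\Delta$ be the sum on the right. Let $(\alpha,e)$ and $(\alpha',e')$ be the profiles and emission laws.

**Removing the alphabet.** Add unused symbols so that each nonempty $\mathcal F_j$ has at least $2d^j$ elements. Choose linear isometries $\mathbb R^{\mathcal F_j^\circ}\to\mathbb R^{\mathcal F_j}$ whose images contain the emission laws of both models. They induce isometries on functions of graphs, which commute with $\Psi$. We can thus regard $e$ and $e'$ as points of $\mathcal B$, a product of Euclidean unit balls in the spaces $\mathbb R^{\mathcal F_j^\circ}$.

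**Exact agreement.** On the compact semialgebraic set $(\mathcal T\times\mathcal B)^2$, consider the function
$$\sum_{m\in\mathcal M}\|\Psi(\alpha_m,e)-\Psi(\alpha'_m,e')\|_2 .$$
Apply Fact 2 to this function and to the distance from its zero set, which contains the diagonal. We obtain points $(\tilde\alpha,\tilde e)$ and $(\tilde\alpha',\tilde e')$, within $C\Delta^{1/C}$ of the original ones, such that
$$\Psi(\tilde\alpha_m,\tilde e)=\Psi(\tilde\alpha'_m,\tilde e')\qquad(m\in\mathcal M).\tag{6}$$
The constants depend only on $d$ and $k$.

**Passing to size $n$.** For $\theta>0$ and any $f\in\mathcal B$, the tensors $w_\rho f_\rho(x)$ and the matrix $W$ define a GWM of rank $d$ over $\mathcal F^\circ$. Let $\beta$ be the profile of $\theta$. Dividing (2) by $Z_sZ_q^t$, where $Z_m=\sum\kappa(\lambda)\theta^\lambda$, gives
$$\Psi(\omega_\beta,f)(g)=Q_g\big(\Psi(\beta_q,f),\Psi(\beta_s,f)\big).$$
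By continuity this holds for every $\beta\in\mathcal T$. So (6) implies
$$\Psi(\omega_{\tilde\alpha},\tilde e)=\Psi(\omega_{\tilde\alpha'},\tilde e').$$

Carry this common function back to the alphabet $\mathcal F$, and call it $R$. The emission laws have moved by at most $C|\mathcal F|^{1/2}\Delta^{1/C}$ in $\ell_1$. We may assume that this is at most $n^{-C}$, since otherwise the proposition is trivial. Lemma 3, applied to each model, gives
$$\|R/Y_\alpha-p_n\|_1\le\xi,\qquad\|R/Y_{\alpha'}-p'_n\|_1\le\xi,\qquad\xi=(n|\mathcal F|)^C\Delta^{1/C}.$$
If $\xi\le\frac12$, then (3) gives $\|p_n-p'_n\|_1\le8\xi$. Otherwise this bound is trivial. □

*Proof of Theorem 1.* Take $\eta=(\varepsilon/(n|\mathcal F|))^{C}$. By Lemma 2 and Chernoff's bound, with probability at least $1-\delta/2$ each event $E_m$ occurs in at least $C\eta^{-2}\log(1/\delta)$ samples. The subgraphs on $[m]$ in these samples are independent draws from $p_m$.

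An empirical law of $N'$ draws has expected $\ell_2$ error at most $N'^{-1/2}$. By McDiarmid's inequality, the hypothesis of Proposition 1 then holds with probability at least $1-\delta$.

For $n\ge2q$, Propositions 1 and 2 give the result. For $n<2q$, Proposition 1 suffices, because $|\Omega_n|\le C|\mathcal F|^{2q}$. □

## 6 Complex Graphical Weighted Model

We now allow arbitrary complex parameters, and assume only that $r_A\ge0$ on all graphs. This includes the series $|r_B|^2$ for every GWM $B$, which is computed by $B\otimes\bar B$. There is no longer a probability law on hidden graphs.

In this section and in the appendix, $C$ depends on $\mathcal F$ and $d$, while $K$ may also depend on $A$. The integer $b$ is that of Fact 1 for $\mathcal F$, and $q=b\cdot b!$.

### 6.1 Algorithm for complex models

We use the following theorem of Kempf and Ness [12]; see also [18]. Let a compact group $\Gamma$ act unitarily on a finite-dimensional space, and let $G$ be its complexification. A vector is *minimal* if it has least norm in its $G$-orbit.

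**Fact 3.** *The minimal vectors form a real algebraic cone. Each nonempty level set of the $G$-invariant polynomials contains exactly one $\Gamma$-orbit of minimal vectors, and these have least norm in the level set. A minimal vector has a closed $G$-orbit, and its stabilizer in $G$ is the complexification of its stabilizer in $\Gamma$.*

Let $f_i$ be homogeneous generators of the invariants. They have no common zero among the minimal unit vectors. By compactness and homogeneity, there is a constant $c$ such that
$$\|v\|\le c\max_i|f_i(v)|^{1/\deg f_i}\qquad\text{for minimal }v.\tag{7}$$

Let $\mathcal A$ be the space of rank-$d$ models. Let $\Gamma_0$ be generated by $O_d(\mathbb R)$ and multiplication by $q$-th roots of unity. By Fact 1 and Lemma 1, the invariants of its complexification are generated by the values on $\Omega_q$.

If $Z_n>0$, some nonempty graph with at most $b$ vertices has nonzero value, so $Z_q>0$. Rescale $A$ so that $Z_q=1$, and replace it by a minimal vector with the same values on all graphs. Neither step changes $p_n$. We now have $r_A|_{\Omega_q}=p_q$, and (7) gives $\|A\|\le R_0$ for a constant $R_0=R_0(\mathcal F,d)$.

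> **Data:** A sample from $p_n$, a rank $d$, an accuracy $\eta$.
>
> **Result:** A GWM of rank $d$.
>
> 1. Compute $\hat p_q$ as in Algorithm 1.
> 2. In an $\eta$-net of the ball of radius $R_0$ in $\mathcal A$, return the model $B$ that minimizes $\|r_B|_{\Omega_q}-\hat p_q\|_2$.
>
> **Algorithm 2:** Moment algorithm for complex models

**Theorem 2.** *For all $\mathcal F,d$ there is a constant $C$ with the following property. Every GWM $A$ of rank $d$ with $r_A\ge0$ on all graphs has a threshold $n_A$ such that the following holds for $n\ge n_A$ with $Z_n>0$, and for $\varepsilon,\delta\in(0,\frac12)$.*

*From $N=\lceil(n/\varepsilon)^C\log(1/\delta)\rceil$ independent samples, Algorithm 2, with a suitable $\eta$, returns in time $N^{O(1)}$ a model $B$ such that*
$$\sum_{g\in\Omega_n}\left|\frac{r_B(g)}{Z_n(B)}-p_n(g)\right|\le\varepsilon$$
*with probability at least $1-\delta$.*

As is usual for spectral estimates, $r_B$ need not be nonnegative.

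### 6.2 Convergence

A *fragment* is a graph with additional numbered free ends, which are matched together with the ports. Two free ends may be matched to each other. Summing over the states of the edges that have no free end gives a tensor $A(f)$, with one index for each free end. Let $\Gamma$ be the stabilizer of $A$ in $O_d(\mathbb R)$.

The next two lemmas are proved in the appendix.

**Lemma 4.** *There is $n_A$ such that the following holds for $n\ge n_A$ with $Z_n>0$. First, $Z_{n-q}>0$. Second, $Z_m\le n^{C\ell}Z_n$ whenever $\ell\ge1$, $|m-n|\le\ell$ and $0\le m\le n^2$.*

**Lemma 5.** *Let $D\in\mathcal A$, and let $x_1,\dots,x_j$ be symbols, with $j\ge1$. The $\Gamma$-average of $D_{x_1}\otimes\dots\otimes D_{x_j}$ can be written $\sum_fc_fA(f)$, where each fragment $f$ has at most $Cj$ vertices and $\sum_f|c_f|\le(K\|D\|)^j$.*

Lemma 5 expresses a change of parameters through changes of the graph. The nonnegativity of $r_A$ then controls all cancellations.

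**Proposition 3.** *If $n$ is large enough in terms of $A$, $Z_n>0$ and $\|D\|\le n^{-C}$, then*
$$\sum_{g\in\Omega_n}|r_{A+D}(g)-r_A(g)|\le n^C\|D\|\,Z_n .$$

*Proof.* By multilinearity,
$$r_{A+D}(g)-r_A(g)=\sum_{\emptyset\ne J\subseteq[n]}r(g;J),$$
where $r(g;J)$ uses $D$ at the vertices of $J$ and $A$ elsewhere. Fix $J$, of size $j$, and fix the labels on $J$.

Since $\Gamma$ fixes $A$, replacing $D$ by $\gamma D$ with $\gamma\in\Gamma$ does not change $r(g;J)$. We may therefore average over $\Gamma$ and apply Lemma 5. Substituting a fragment $f$ for the vertices of $J$ produces a graph $g_f$ and at most $kj$ loops without vertices. Each such loop has value $d$. Thus
$$|r(g;J)|\le d^{kj}\sum_f|c_f|\,r_A(g_f).$$

Number the vertices of $g_f$ by listing those outside $J$ in order, and then those of $f$. The graph $g$ is determined by $g_f$ together with the mates, in $g$, of the ports of $J$. So $g\mapsto g_f$ is at most $(kn)^{kj}$-to-one. The size of $g_f$ differs from $n$ by at most $Cj$.

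Sum over $g$ and over the labels on $J$. For $n\ge K$, Lemma 4 gives
$$\sum_g|r(g;J)|\le|\mathcal F|^j(dkn)^{kj}(K\|D\|)^j\,n^{Cj}Z_n\le(n^C\|D\|)^jZ_n .$$
There are at most $n^j$ sets $J$ of size $j$. Summing the geometric series finishes the proof. □

*Proof of Theorem 2.* Enlarge $n_A$ so that Proposition 3 applies at $n$, and Lemma 4 applies at both $n$ and $n-q$. Then $Z_n\le n^CZ_{n-q}$, so $p_n(E_q)\ge n^{-C}$ by (1).

Take $\eta=(\varepsilon/n)^C$. As in Theorem 1, $\|\hat p_q-p_q\|_2\le\eta$ with probability at least $1-\delta$. The net has $\eta^{-C}$ points, one of which is within $\eta$ of $A$. Hence $r_B$ and $r_A$ differ by at most $C\eta$ on $\Omega_q$.

Let $B'$ be a minimal vector with the same values as $B$ on all graphs. It lies in the ball of radius $R_0$. Pairs of minimal vectors in this ball form a compact semialgebraic set. By Fact 3, two such vectors that agree on $\Omega_q$ lie in the same $\Gamma_0$-orbit. So Fact 2 gives
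$$\operatorname{dist}(B',\Gamma_0A)\le C\eta^{1/C}.$$

Consequently $r_B=\zeta^nr_{A+D}$ on $\Omega_n$, for a root of unity $\zeta$ and some $D$ with $\|D\|\le C\eta^{1/C}$. The factor $\zeta^n$ cancels on normalizing. Proposition 3 and (3) give the result. □

## 7 Conclusion

At fixed rank and arity, density estimation for latent GWMs on graphs with $n$ vertices takes polynomial time, however many cycles the graphs have and however degenerate the parameters are. The same holds for each complex GWM with nonnegative values, over a fixed alphabet and for large $n$.

The exponents come from finite generation and the Łojasiewicz inequality. They are large, and we have not tried to estimate them. The algorithms also need disconnected samples, so the results do not cover distributions conditioned on connectedness. Conditioning on acyclicity is not covered either. We leave these two cases open, as well as the removal of the threshold $n_A$.

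## 8 Appendix

### 8.1 Proof of Lemma 4

**A recurrence.** Let $P(z)$ be the sum, over all symbols $x$, of $A_x$ contracted with $z\in\mathbb R^d$ at every port. Put $f_m(z)=P(z)^me^{-|z|^2/2}$. Wick's formula gives
$$Z_m=(2\pi)^{-d/2}\int f_m .$$

We use the standard dimension count of holonomic theory [21]. For $a+i+|\gamma|\le T\le m$, the function $m^a\partial^\gamma f_{m+i}$ equals $f_{m-T}$ times a polynomial in $(m,z)$ of degree at most $(3k+2)T$. The number of triples $(a,i,\gamma)$ has order $T^{d+2}$, while these polynomials lie in a space of dimension $O(T^{d+1})$. So for some $T=T(d,k)$ there is a nontrivial relation
$$\sum_{a,i,\gamma}c_{a,i,\gamma}\,m^a\,\partial^\gamma f_{m+i}=0\qquad(m\ge T).$$

Choose $\gamma_0$ of least total degree among the multi-indices that occur. Multiply by $z^{\gamma_0}$ and integrate by parts. All terms with $\gamma\ne\gamma_0$ vanish. What remains is a nontrivial linear recurrence for $Z_m$, of order at most $T$, with polynomial coefficients of degree at most $T$. Hence, for $m$ large enough in terms of $A$,
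$$Z_m\le m^{T+1}\max_{1\le i\le T}Z_{m-i}.\tag{8}$$

**The possible sizes.** Since $r_A\ge0$, we have $Z_{m+m'}\ge Z_mZ_{m'}$. So $S=\{m:Z_m>0\}$ is closed under addition. By Fact 1, it is generated by its elements that are at most $b$.

Two consequences follow. First, $Z_m\ge K^{-m}$ on $S$. Second, by the classical bound on the Frobenius number, $S$ contains every multiple of $\gcd S$ that is at least $b^2$. Since $q\in S$, this gives $n-q\in S$ for all large $n\in S$.

**The bound.** Starting from $m$, apply (8) until the index $m'$ satisfies $m'\le n-b^2$. No step is needed if $m$ already does. There are at most $\ell+b^2$ steps, each costing a factor at most $n^{2T+2}$. At the end,
$$b^2\le n-m'\le\ell+b^2+T.$$
If $Z_{m'}=0$, then $Z_m=0$. Otherwise $n-m'\in S$, and
$$Z_{m'}\le Z_n/Z_{n-m'}\le K^{n-m'}Z_n .$$
For $n\ge K$, this gives $Z_m\le n^{C\ell}Z_n$. □

### 8.2 Proof of Lemma 5

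The existence of some expression by fragments is known for closed orbits (see [8], and [17] for related results). We need a bound on its coefficients.

**Generators.** Let $G$ be the stabilizer of $A$ in $O=O_d(\mathbb C)$. By Fact 3, $G$ is the complexification of $\Gamma$, and the orbit $OA$ is closed. Identify symmetric tensors over $\mathcal A$ with polynomials on the dual space $\mathcal A^*$.

Evaluation at $A$ maps $\mathbb C[\mathcal A\oplus\mathcal A^*]^O$ onto $\mathbb C[\mathcal A^*]^G$. Indeed, let $\varphi$ be $G$-invariant. Then $(oA,y)\mapsto\varphi(o^{-1}y)$ is a regular $O$-invariant function on the closed subvariety $OA\times\mathcal A^*$. Extend it to a polynomial and average over $O_d(\mathbb R)$.

By Fact 1 for a doubled alphabet, the first algebra is generated by the values of finitely many graphs with two kinds of vertices, one kind for each summand. These graphs do not depend on $A$. Evaluate them at $A$ and discard the constants. This gives homogeneous generators $\varphi_1,\dots,\varphi_h$ of $\mathbb C[\mathcal A^*]^G$.

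Deleting the vertices of the second kind from such a graph leaves a fragment. So each component of the symmetric tensor $\varphi_i$ is a combination of fragment values, with at most $C$ vertices and total coefficient at most 1.

**Coefficients.** Let
$$u=\int_\Gamma(\gamma D)^{\otimes j}\,d\gamma .$$
It is $G$-invariant, and $|u|\le\|D\|^j$ on the unit ball of $\mathcal A^*$. The tensor in the lemma is the $(x_1,\dots,x_j)$-component of $u$.

The image of the quotient map $\varphi=(\varphi_1,\dots,\varphi_h)$ is a closed subvariety $V\subseteq\mathbb C^h$. By Fact 3 and (7), applied to $G$, the image of the unit ball contains $V\cap\mathbb D$, for an open polydisc $\mathbb D$ about $0$ of some radius $\tau\le1$. Thus $u$ defines a regular function on $V$ that is bounded by $\|D\|^j$ on $V\cap\mathbb D$.

By Cartan's Theorem B, restriction from holomorphic functions on $\mathbb D$ to holomorphic functions on $V\cap\mathbb D$ is surjective. Both are Fréchet spaces under uniform convergence on compact sets [9]. The open mapping theorem therefore gives an extension $U$ with
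$$|U|\le K\|D\|^j\quad\text{on }\tfrac12\mathbb D,$$
where $K$ does not depend on $j$ or $D$.

Let $U_\gamma$, for $\gamma\in\mathbb N^h$, be the Taylor coefficients of $U$. Near the origin $u=U\circ\varphi$. Taking the parts of degree $j$ gives
$$u=\sum_{\gamma:\ \sum_i\gamma_i\deg\varphi_i=j}U_\gamma\,\varphi^\gamma .$$
There are at most $(j+1)^h$ terms, and Cauchy's estimate gives $|U_\gamma|\le K(2/\tau)^j\|D\|^j$.

As a symmetric tensor, $\varphi^\gamma$ is an average of permuted tensor products of at most $j$ generators. Each of its components is therefore a combination of disjoint unions of fragments, with at most $Cj$ vertices in all and total coefficient at most 1. Taking the $(x_1,\dots,x_j)$-component and enlarging $K$ proves the lemma. □
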